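# Minimax Rates for Learning the Kalman Gain from Short Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic policy optimization learns the steady-state Kalman gain of a known plant with unknown noise covariances from $N$ independent output trajectories of length $T$. This paper determines the best relative excess prediction error that any method can guarantee, uniformly over Gaussian noises with positive definite covariances. Let the plant be observable, with $n$ states and at most $n$ outputs. Let $T\ge 6n$, and let $N$ exceed a constant multiple of $n^2$. Over all such plants, the minimax error is $n^2T^{-1}N^{-1/(4n)}$ up to absolute constants. For each fixed plant it is $T^{-1}N^{-1/(4d)}$ up to plant-dependent constants, where the integer $d$ is given by a rank formula in the state matrix and does not depend on the sensors. The only exceptions are the state matrices $aI$ with $a\ne\pm1$, for which the error is $O(1/(NT))$. Thus the nearly $1/N$ rate known for each fixed instance cannot be made uniform for any other plant.

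## I. Introduction

Talebi, Taghvaei and Mesbahi [1] used the duality of control and estimation to treat the design of a Kalman gain as policy optimization. Their Stochastic Gradient Descent (SGD) method is trained on independent output trajectories, and their simulations vary both the trajectory length and the batch size. The aim of this paper is to determine how far a larger number of trajectories can compensate for their being short.

We keep the setup of [1]: the dynamics and the observation model are known, and the noise covariances are not. This problem has long been studied through innovation correlations [2], [3]. For bounded noise, the sequel [4] shows that SGD reaches accuracy $\epsilon$ with $\widetilde O(1/\epsilon)$ trajectories of length $O(\log(1/\epsilon))$. Its constants depend on the instance, including the unknown covariances. Related results cover finite horizons [5], the predictor–corrector form [6], and local minimizers of the empirical cost [7].

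On the statistical side, many trajectories give the rate $1/(NT)$ in linear regression [8]. Lee et al. [9] prove an asymptotically tight local lower bound of order $1/N$ for learning Linear Quadratic Gaussian controllers, valid after an instance-dependent burn-in. Chains of weakly coupled states are known to make identification and policy gradients exponentially hard [10], [11]. The closest precedents for our rates are in econometrics. Moving averages with unit roots have nonstandard asymptotics [12], and the scale $T^{-1}N^{-1/4}$ arises in panel tests for a single unit root [13]; see [14] for the moving average case. Those works concern inference in particular models. To our knowledge, the joint minimax dependence of the filtering error on $n$, $T$ and $N$ has not been determined.

This paper establishes that dependence for Gaussian noise, $T\ge6n$, and $N$ at least a constant multiple of the number of unknown parameters. It also finds the exact exponent of $N$ for every observable plant. For example, take $\epsilon\le1$. Trajectories of length $O(n^2/\epsilon)$ suffice for every plant with at most $n$ outputs, and $O(n^2)$ of them are enough. For a chain of integrators and $6n\le T\le n^2/(400\epsilon)$, at least $16^n$ are necessary. The bounds are uniform over the covariances, and the hard covariances vary with $T$ and $N$. They therefore do not contradict the fixed-instance rates in [4], [9].

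We formulate the problem in §II and relate trajectory length to filter memory in §III. The minimax results appear in §IV, the algorithm and examples in §V, and concluding remarks in §VI. Proofs are in the Appendix.

## II. Background and Problem Formulation

Consider
$$x(t+1)=Ax(t)+\xi(t),\qquad y(t)=Hx(t)+\omega(t),\tag{1}$$
where $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$, and $(A,H)$ is known and observable. The initial state and the noises $\xi(t)\sim\mathcal N(0,Q)$ and $\omega(t)\sim\mathcal N(0,R)$ are all independent. The pair $\theta=(Q,R)$, with $Q,R\succ0$, is unknown. It has
$$p=\tfrac12n(n+1)+\tfrac12m(m+1)$$
free entries. The law of $x(0)$ is arbitrary and does not depend on $\theta$.

Let $A_L=A-LH$ and $\mathcal S=\{L:\rho(A_L)<1\}$. For $L\in\mathcal S$, the filter $\hat x(t+1)=A_L\hat x(t)+Ly(t)$ has steady-state prediction error covariance
$$E_\theta(L)=HXH^\top+R,\qquad X=A_LXA_L^\top+Q+LRL^\top .$$
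The objective of [1] is $J_\theta(L)=\operatorname{tr}E_\theta(L)$, which is linear in $\theta$. We set $J_\theta=\infty$ outside $\mathcal S$.

*1) Kalman filter:* Let $P$ be the stabilizing solution of the filtering Riccati equation. Put $S_\theta=HPH^\top+R$ and $L_\theta=APH^\top S_\theta^{-1}$. Then $E_\theta(L)\succeq E_\theta(L_\theta)=S_\theta$ for all $L\in\mathcal S$.

We write $\int$ for the average over the unit circle, $^*$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean or operator norm. The residual filter and the output spectrum are
$$W_L(z)=I-H(zI-A_L)^{-1}L,\qquad \Phi_\theta(z)=H(zI-A)^{-1}Q(zI-A)^{-*}H^\top+R .$$
The following identities are standard [15] and do not require $A$ to be stable:
$$W_LH(zI-A)^{-1}=H(zI-A_L)^{-1},\qquad W_LW_{L'}^{-1}=I+H(zI-A_L)^{-1}(L'-L),\tag{2}$$
$$E_\theta(L)=\int W_L\Phi_\theta W_L^*\quad(L\in\mathcal S),\qquad W_{L_\theta}\Phi_\theta W_{L_\theta}^*=S_\theta\quad(|z|=1).\tag{3}$$
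Since $\det W_L=\det(zI-A)/\det(zI-A_L)$, Jensen's formula gives
$$\log\det S_\theta=\int\log\det(W_L\Phi_\theta W_L^*)\qquad\text{whenever }\rho(A_L)\le1.\tag{4}$$
A stabilizing Kalman gain also exists when $\xi(t)$ and $\omega(t)$ are correlated with a positive definite joint covariance. Identities (3) and (4) then hold for the corresponding spectrum.

*2) Learning the gain from short trajectories:* An algorithm, possibly randomized, maps $N$ independent copies of $(y(0),\dots,y(T))$ to a gain $\hat L$. For SGD, $N$ is the batch size times the number of iterations. We measure the error by
$$\mathcal R_\theta(L)=\log\frac{J_\theta(L)}{J_\theta(L_\theta)},\tag{5}$$
which agrees to first order with the relative excess cost. The minimax error is
$$\mathcal E(T,N)=\inf\big\{\epsilon:\text{ some algorithm has }\mathbb P_\theta[\mathcal R_\theta(\hat L)\le\epsilon]\ge0.9\text{ for every }\theta\big\}.$$
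Our upper bounds use no information about the initial states. Our lower bounds hold even if those states are revealed.

## III. Relationship Between Trajectory Length and Filter Memory

A Kalman filter with poles near the unit circle may remember much more than $T$ samples. We compare it with a damped filter whose memory fits inside one trajectory. The following assumption is in force from now on.

**Assumption 1.** The trajectory length satisfies $T\ge6n$.

Define
$$\tau=\lfloor T/(6n)\rfloor,\qquad r=8^{-1/\tau},\qquad \gamma=r^{-1}-r\le 8/\tau\le 96n/T.\tag{6}$$

*1) Damping the Kalman filter:* We reflect the slow poles across the circle $|z|=r$. This is the dual of the classical minimum-energy regulator with a prescribed degree of stability [16].

**Proposition 1.** *Fix $\theta$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_{L_\theta}$. There are a real gain $L'$ with $\rho(A_{L'})\le r$ and a real invertible matrix $\Omega$ such that*
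$$V_\theta=\Omega W_{L'},\qquad \Theta=V_\theta W_{L_\theta}^{-1}S_\theta^{1/2}$$
*satisfy, for all $|z|\ge r$, $\|\Theta(z)\|\le1$ and*
$$|\det\Theta(z)|^{-2}=\prod_{|\lambda_j|>r}\left(1+\frac{(|z|^2-r^2)(|\lambda_j|^2-r^2)}{r^2|z-\lambda_j|^2}\right).\tag{7}$$

The damped residual therefore has spectrum $G_\theta:=V_\theta\Phi_\theta V_\theta^*=\Theta\Theta^*$, and $0\prec G_\theta\preceq I$.

*2) What a short trajectory determines:* Stack the outputs of one trajectory and project onto the orthogonal complement of the range of $x\mapsto(Hx,HAx,\dots,HA^Tx)$. This removes $x(0)$. In an orthonormal basis, the projected vector has law $\mathcal N(0,\Sigma_\theta)$, where $\Sigma_\theta\succ0$ is linear in $\theta$. Call $\theta$ and $\theta'$ *$\delta$-close* if
$$\|\Sigma_\theta^{-1/2}(\Sigma_{\theta'}-\Sigma_\theta)\Sigma_\theta^{-1/2}\|_F\le\delta,$$
and the same holds with their roles exchanged.

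**Lemma 1.** *If $\theta$ and $\theta'$ are $\delta$-close, then $\Delta=V_\theta(\Phi_{\theta'}-\Phi_\theta)V_\theta^*$ satisfies*
$$\int\|\Delta\|_F^2\le\frac{7\delta^2}{T},\qquad \sup_{|z|=1}\|\Delta\|_F\le3\delta .$$

The data thus determine the damped spectrum up to an additive error of order $\delta$. Where the spectrum is smaller than this error, we raise its estimate. This is a frequency-selective form of the familiar practice of adding fictitious noise [15].

Given an estimate $\hat\theta=(\hat Q,\hat R)$, take its $L'$ and $\Omega$ from Proposition 1. For $0<\eta<1$, let $\hat L$ be the Kalman gain for the joint noise covariance
$$(1-\eta)\begin{bmatrix}\hat Q&0\\0&\hat R\end{bmatrix}+\eta\begin{bmatrix}L'\\ I\end{bmatrix}(\Omega^\top\Omega)^{-1}\begin{bmatrix}L'\\ I\end{bmatrix}^\top.\tag{8}$$
The price of this inflation is measured by
$$u_\theta(z)=\log\det\big((1-\eta)G_\theta+\eta I\big)-\log\det G_\theta\ \ge0 .$$

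**Proposition 2.** *Let $\theta$ and $\hat\theta$ be $\delta$-close, with $0<\delta<1/6$, and let $\eta=6\delta$. For an absolute constant $C$,*
$$\mathcal R_\theta(\hat L)\le C\left(\frac{\delta^2}{T}+\int\min\{u_\theta,u_\theta^2\}+\int\min\{u_{\hat\theta},u_{\hat\theta}^2\}\right).$$

## IV. Theoretical Analysis

We begin with two statistical lemmas. The first applies Le Cam's method of estimation on a net [17].

**Lemma 2.** *If $N\ge10^6p$, there is an estimator $\hat\theta$ that, for every $\theta$, is $80\sqrt{p/N}$-close to $\theta$ with probability at least $0.9$.*

The second combines the two-point method [18] with the classical comparison of spectra by arithmetic and geometric means [19].

**Lemma 3.** *Suppose the Kullback–Leibler (KL) divergence of the law of $(x(0),y(0),\dots,y(T))$ under $\theta_1$ from its law under $\theta_0$ is at most $1/(4N)$. Suppose also that $\max_i\mathcal R_{\theta_i}(L)\ge g$ for every $L$. Then every algorithm has $\mathbb P_{\theta_i}[\mathcal R_{\theta_i}(\hat L)\ge g]\ge0.3$ for some $i\in\{0,1\}$. When $m=1$, one may take*
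$$g=\int\log\cosh\frac{\ell-\int\ell}{2},\qquad \ell=\log\frac{\Phi_{\theta_1}}{\Phi_{\theta_0}}.\tag{9}$$

*1) Dependence on the dimension:* The constants in our first theorem involve no stability margin, observability Gramian or noise level.

**Theorem 1.** *Let $(A,H)$ be observable and $T\ge6n$.*

*(i) If $N\ge10^6p$, then for an absolute constant $C$,*
$$\mathcal E(T,N)\le C\,\frac{n^2}{T}\Big(\frac pN\Big)^{1/(4n)}.$$

*(ii) Let $m=1$. Put $k=n$ if $\det(zI-A)=(z-1)^n$, and $k=n-1$ otherwise. If $k\ge1$, then for every $N\ge1$,*
$$\mathcal E(T,N)\ge\frac{k^2}{200\,T}\,N^{-1/(4k)}.$$

**Remark 1.** If $m\le n$, then $p^{1/(4n)}\le2$, so the two bounds match in the worst case over plants. For a chain of integrators, accuracy $\epsilon$ requires
$$N\ge\Big(\frac{n^2}{200\,T\epsilon}\Big)^{4n}.$$
With $T=O(\log(1/\epsilon))$, this is $\epsilon^{-4n+o(1)}$ trajectories. In the minimax rate, doubling $T$ is worth as much as multiplying $N$ by $16^n$.

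*2) The exponent of each plant:* Let $d_0=\min_{\lambda\in\mathbb C}\operatorname{rank}(A-\lambda I)$. Call $A$ *exceptional* if this minimum is attained at a single $\lambda$, and that $\lambda$ is $1$ or $-1$. Define
$$d=\begin{cases}d_0+1&\text{if $A$ is exceptional},\\ d_0&\text{otherwise}.\end{cases}$$

**Theorem 2.** *Let $(A,H)$ be observable. There are $c,C>0$, depending only on $(A,H)$, such that for all $T\ge6n$ and $N\ge10^6p$,*
$$\frac{c}{T\,N^{1/(4d)}}\le\mathcal E(T,N)\le\frac{C}{T\,N^{1/(4d)}}\qquad\text{if }d\ge1,$$
*and $\mathcal E(T,N)\le C/(NT)$ if $d=0$.*

**Remark 2.** The exponent does not depend on $H$, so even noisy measurements of the full state do not improve it. Moreover, $d=0$ exactly when $A=aI$ with $a\ne\pm1$. These are the only plants for which the rate $1/N$ holds uniformly in $\theta$.

*3) Well-conditioned covariances:* The lower bounds above use nearly singular joint noise covariances. If the plant may vary with $T$ and $N$, the exponent $1/(4n)$ already occurs for covariances known within a factor of two. Let $\mathbf e_j$ be the coordinate vectors and $\Xi=\sum_{j<n}\mathbf e_j\mathbf e_{j+1}^\top$.

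**Proposition 3.** *Let $T\ge6n$, $N\ge1$ and $h=\frac{n}{eT}N^{-1/(4n)}$. Consider the chain of integrators with sampling period $h$,*
$$A=I+h\Xi,\qquad H=h\mathbf e_1^\top,\qquad R=1,\qquad Q\in\{I,\ I+\mathbf e_n\mathbf e_n^\top\}.$$
*For every algorithm, one of the two choices of $Q$ gives $\mathcal R_\theta(\hat L)\ge\frac{n}{600T}N^{-1/(4n)}$ with probability at least $0.3$.*

**Remark 3.** The lower bounds also apply to bounded noise, as assumed in [4], if the bound may grow logarithmically. Clip the underlying standard normal variables at $C\sqrt{\log(NT(n+m))}$. For a large absolute $C$, this changes the data with probability at most $0.01$. It multiplies $Q$ and $R$ by a common scalar, which leaves (5) unchanged.

## V. Algorithm and Examples

*1) Algorithm:* One procedure attains all the upper bounds, and it does not use $d$.

1. Project out the initial states and compute the estimator $\hat\theta$ of Lemma 2.
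2. Compute the Kalman filter of $\hat\theta$ and damp it as in Proposition 1.
3. Return the Kalman gain for (8), with $\eta=480\sqrt{p/N}$.

The returned gain is always stabilizing. The last two steps are standard Riccati and Lyapunov computations. The first maximizes a likelihood over a net, and we make no claim about its running time. The numerical constants have not been optimized.

*2) Examples:* Theorem 2 gives the following rates for any $H$ that makes the plant observable. The second row is the type of plant simulated in [1].

| Plant | $d$ | Order of $\mathcal E(T,N)$ |
|---|---|---|
| Random walk, $A=I$, in any dimension | $1$ | $T^{-1}N^{-1/4}$ |
| Undamped oscillator with two distinct eigenvalues | $1$ | $T^{-1}N^{-1/4}$ |
| Constant-velocity model, one axis | $2$ | $T^{-1}N^{-1/8}$ |
| Constant-acceleration model, one axis | $3$ | $T^{-1}N^{-1/12}$ |
| Constant-velocity model, three axes | $4$ | $T^{-1}N^{-1/16}$ |
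| Any $A$ with $n\ge2$ distinct eigenvalues | $n-1$ | $T^{-1}N^{-1/(4n-4)}$ |

Three axes are harder than one because correlations between their noises can couple the axes into a longer chain.

## VI. Conclusions

We determined the minimax error of learning a constant Kalman gain from independent Gaussian output trajectories, for $T\ge6n$ and $N\ge10^6p$. Uniformly over the covariances, the error decays as $1/T$. Unless $A=aI$ with $a\neq\pm1$, it decays only as a small power of $N$, and that power is fixed by the state matrix. We leave open whether a suitably regularized SGD method attains these rates.

## Appendix

### A. Preliminary facts

For $a\ge0$, $\zeta\in\mathbb C$ and an integer $k\ge1$,
$$\int\log\Big(1+\frac{a^{2k}}{|z-\zeta|^{2k}}\Big)\le\begin{cases}ka,&|\zeta|=1,\\ 2ka,&\text{in general}.\end{cases}\tag{10}$$
Indeed, for $k=1$ and $|\zeta|=1$ the integral equals $2\operatorname{arcsinh}(a/2)$. The other cases follow from $1+x^k\le(1+x)^k$ and $|z-\zeta|\ge|z-\zeta'|/2$, where $\zeta'$ is a point of the unit circle nearest to $\zeta$.

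Next, $x-\log(1+x)\le x^2/2$ for $x\ge0$. Hence, for any matrix $\mathcal B$,
$$\mathrm{KL}\big(\mathcal N(0,I+q\mathcal B\mathcal B^\top)\,\|\,\mathcal N(0,I)\big)\le q^2\|\mathcal B\|_F^4/4.\tag{11}$$

Finally, let $X,Y$ be Hermitian positive definite, and let $\mu_i$ be the eigenvalues of $X^{-1}Y$. Define
$$\mathsf D(X,Y)^2=\log\det\tfrac{X+Y}2-\tfrac12\log\det(XY)=\sum_i\chi(\mu_i),\qquad \chi(\mu)=\log\cosh\tfrac{\log\mu}2 .$$
Sra [20] proved that $\mathsf D$ is a metric. It is invariant under congruence. From $e^{2\mathsf D^2}=\prod_i\big(1+\frac{(\mu_i-1)^2}{4\mu_i}\big)$ we obtain
$$\mu_i^{\pm1}\le4e^{2\mathsf D^2},\qquad 8\mathsf D^2\le\sum_i\frac{(\mu_i-1)^2}{\mu_i}\le8\mathsf D^2e^{2\mathsf D^2},\qquad \sum_i(\mu_i-1)^2\le32\mathsf D^2e^{4\mathsf D^2}.\tag{12}$$
The middle sum equals $\|X^{-1/2}(Y-X)Y^{-1/2}\|_F^2$.

### B. Proof of Proposition 1

Write $F=A_{L_\theta}$ and $S=S_\theta$. If $\rho(F)\le r$, take $L'=L_\theta$ and $\Omega=S^{-1/2}$.

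Otherwise, let the columns of $U$ be a real basis of the spectral subspace of $F$ for the eigenvalues of modulus greater than $r$. Write $FU=rUF_u$ and $H_u=S^{-1/2}HU$. The pair $(F_u,H_u)$ is observable and $F_u^{-1}$ is stable. Therefore
$$Z=\sum_{t\ge1}(F_u^{-t})^\top H_u^\top H_uF_u^{-t}\succ0,\qquad F_u^\top ZF_u=Z+H_u^\top H_u .$$
Put $\Lambda=I+H_uZ^{-1}H_u^\top$ and $K=F_uZ^{-1}H_u^\top\Lambda^{-1}$. The matrix inversion lemma gives
$$Z^{-1}-F_uZ^{-1}F_u^\top=-K\Lambda K^\top,\qquad F_u-KH_u=Z^{-1}F_u^{-\top}Z.\tag{13}$$
For $|\zeta|=1$, the left side of the first identity equals
$$(\zeta I-F_u)Z^{-1}(\zeta I-F_u)^*+(\zeta I-F_u)Z^{-1}F_u^\top+F_uZ^{-1}(\zeta I-F_u)^*.$$
Multiplying by $\Psi=H_u(\zeta I-F_u)^{-1}$ on the left and by $\Psi^*$ on the right yields $(I+\Psi K)\Lambda(I+\Psi K)^*=I$.

Set $L'=L_\theta+rUKS^{-1/2}$ and $\Omega=\Lambda^{-1/2}S^{-1/2}$. By (13), passing from $F$ to $A_{L'}$ replaces each $\lambda_j$ of modulus greater than $r$ by $r^2/\bar\lambda_j$ and keeps the other eigenvalues. By (2),
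$$\Theta(z)^{-1}=\big(I+H_u(r^{-1}zI-F_u)^{-1}K\big)\Lambda^{1/2}.$$
So $\Theta$ is unitary on $|z|=r$. Its poles are among the eigenvalues of $r(F_u-KH_u)$, so it is analytic on $|z|\ge r$, including infinity. The maximum principle gives $\|\Theta\|\le1$ there.

The zeros and poles of $\det\Theta$, and its unit modulus on $|z|=r$, give
$$|\det\Theta(z)|=\prod_{|\lambda_j|>r}\frac{r|z-\lambda_j|}{|r^2-\bar\lambda_jz|}.$$
Now (7) follows from $|r^2-\bar\lambda z|^2-r^2|z-\lambda|^2=(|z|^2-r^2)(|\lambda|^2-r^2)$. ∎

### C. Proof of Lemma 1

We first replace $V_\theta$ by a filter with finite impulse response. Let $b(w)=\det(I-wA_{L'}^\tau)$, and let $b_1$ be the Taylor polynomial of degree $n$ of $1/b$. The eigenvalues of $A_{L'}^\tau$ have modulus at most $1/8$. Hence the $j$-th coefficient of $1/b$ has modulus at most $\binom{n+j-1}{j}8^{-j}\le2^{n-1}4^{-j}$. For $|w|=1$,
$$|b(w)b_1(w)-1|\le(9/8)^n\sum_{j>n}2^{n-1}4^{-j}=\tfrac16(9/16)^n<0.1 .$$

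Put $\varphi(z)=(bb_1)(z^{-\tau})$ and $k=2n\tau\le T/3$. By the Cayley–Hamilton theorem for $A_{L'}^\tau$, the polynomial $z^k\varphi(z)$ annihilates $A_{L'}$. Thus $\varphi(z)(zI-A_{L'})^{-1}$ contains only the powers $z^{-1},\dots,z^{-k}$.

Regard signals as formal series in $z^{-1}$. By (2),
$$v:=\varphi V_\theta\, y=\Omega H\varphi\,(zI-A_{L'})^{-1}\big(zx(0)+\xi\big)+\varphi V_\theta\,\omega .$$
The vector $(v(k),\dots,v(T))$ is linear in the observed outputs and does not involve $x(0)$. It is therefore the image of the projected data under some matrix $\mathcal M$. Under any covariance pair $\theta''$, it is a segment of a stationary moving average of order $k$, with spectrum $|\varphi|^2V_\theta\Phi_{\theta''}V_\theta^*$.

Taking $\theta''=\theta$ gives $\|\mathcal M\Sigma_\theta\mathcal M^\top\|\le1.21$. By closeness,
$$\|\mathcal M(\Sigma_{\theta'}-\Sigma_\theta)\mathcal M^\top\|_F\le1.21\,\delta .$$
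This matrix is block Toeplitz with symbol $|\varphi|^2\Delta$. Each of the $2k+1$ Fourier coefficients of the symbol appears at least $T-2k+1\ge T/3+1$ times. Parseval's identity and the Cauchy–Schwarz inequality give
$$\int|\varphi|^4\|\Delta\|_F^2\le\frac{(1.21\delta)^2}{T/3+1},\qquad \sup|\varphi|^4\|\Delta\|_F^2\le(2k+1)\frac{(1.21\delta)^2}{T/3+1}\le2(1.21\delta)^2 .$$
Both claims follow from $|\varphi|^2\ge0.81$. ∎

### D. Proof of Proposition 2

Write $V,G,u$ for the objects attached to $\hat\theta$. Put $G_\eta=(1-\eta)G+\eta I$ and $\Delta=V(\Phi_\theta-\Phi_{\hat\theta})V^*$. Then $G_\eta\succeq G$ and $G_\eta\succeq\eta I$, while Lemma 1 gives $\|\Delta\|\le\eta/2$.

Since $W_{L'}^{-1}=I+H(zI-A)^{-1}L'$, the spectrum of model (8) is $\tilde\Phi=V^{-1}G_\eta V^{-*}$. The true spectrum is $V^{-1}(G+\Delta)V^{-*}$. Hence, away from finitely many $z$, the eigenvalues $\mu_i$ of $\tilde\Phi^{-1}\Phi_\theta$ lie in $(0,3/2]$.

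Let $\tilde S$ be the innovation covariance of (8), and let $E=E_\theta(\hat L)$. By (3) and (4),
$$\operatorname{tr}(\tilde S^{-1}E)=\int\sum_i\mu_i,\qquad \log\det(\tilde S^{-1}S_\theta)=\int\sum_i\log\mu_i .$$
Since $E\succeq S_\theta$, we have $E\preceq\det(S_\theta^{-1}E)\,S_\theta$. Also $\log\det(\tilde S^{-1}E)\le\operatorname{tr}(\tilde S^{-1}E)-m$. Therefore
$$\mathcal R_\theta(\hat L)\le\log\det(S_\theta^{-1}E)\le\int\sum_i(\mu_i-1-\log\mu_i)\le C\int\mathsf D(\Phi_\theta,\tilde\Phi)^2.\tag{14}$$
The last step uses $\mu-1-\log\mu\le C\chi(\mu)$ on $(0,3/2]$. This holds because both functions are quadratic at $1$, logarithmic at $0$, and positive elsewhere.

Let $g_i$ be the eigenvalues of $G$. Put $g_i'=(1-\eta)g_i+\eta$ and $l_i=\log(g_i'/g_i)\ge0$, so that $\sum_il_i=u$. Then
$$\chi(e^{l_i})\le\min\{l_i,l_i^2\},\qquad 0\le\eta\Big(\frac1{g_i'}-1\Big)\le\frac{\eta(1-g_i)}{g_i'}=1-e^{-l_i}\le\min\{1,l_i\}.$$
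With $\bar u=\min\{u,u^2\}$, it follows that
$$\mathsf D(G,G_\eta)^2\le\bar u,\qquad \eta^2\|G_\eta^{-1}-I\|_F^2\le\bar u .$$
The eigenvalues of $G_\eta^{-1}(G_\eta+\Delta)$ are at least $1/2$. By (12),
$$\mathsf D(G_\eta,G_\eta+\Delta)^2\le\tfrac14\|G_\eta^{-1}\Delta\|_F^2\le\tfrac12\|\Delta\|_F^2+\tfrac12\|G_\eta^{-1}-I\|_F^2\|\Delta\|^2\le\|\Delta\|_F^2+\bar u .$$

Now split the sum defining $\mathsf D(\Phi_{\hat\theta},\Phi_\theta)^2=\mathsf D(G,G+\Delta)^2$ according to whether the eigenvalue exceeds $1$. We have $G+\Delta\preceq G_\eta+\Delta$, and $\chi$ increases on $[1,\infty)$. By monotonicity of eigenvalues, those above $1$ contribute at most
$$\mathsf D(G,G_\eta+\Delta)^2\le4\bar u+2\|\Delta\|_F^2 .$$
Since $\chi(\mu)=\chi(1/\mu)$, those below $1$ obey the same bound with $\theta$ and $\hat\theta$ exchanged. Finally,
$$\mathsf D(\Phi_\theta,\tilde\Phi)^2\le2\mathsf D(\Phi_\theta,\Phi_{\hat\theta})^2+2\bar u .$$
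Integrate, apply Lemma 1 in both directions, and use (14). ∎

### E. Proof of Lemma 2

Let $\delta_0=\sqrt{p/N}\le10^{-3}$. Let $\mathcal C$ be a maximal $\delta_0$-separated subset of $\{\Sigma_\theta\}$ in the metric $\mathsf D$. The estimator maximizes the likelihood of the projected data over $\mathcal C$ and returns a corresponding $\hat\theta$.

We first count the points of $\mathcal C$ within distance $t$ of a given $X_0\in\mathcal C$. After a congruence, $X_0=I$. By (12), each such point $Y$ satisfies $\|Y-I\|_F\le\sqrt{32}\,te^{2t^2}$ and $Y\succeq e^{-2t^2}I/4$. By (12) again, any two of them are at Frobenius distance at least $\delta_0e^{-2t^2}/\sqrt2$. They lie in a linear space of dimension at most $p$. Comparing volumes, their number is at most
$$(1+16te^{4t^2}/\delta_0)^p .$$

Choose $X_0\in\mathcal C$ with $\mathsf D(X_0,\Sigma_\theta)\le\delta_0$, and suppose for the moment that the data have covariance $X_0$. Apply Markov's inequality to the square root of the likelihood ratio. A point $Y$ then has likelihood at least that of $X_0$ with probability at most $\exp(-N\mathsf D(X_0,Y)^2/2)$.

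Let $\mathcal F$ be the event that this happens for some $Y\in\mathcal C$ with $\mathsf D(X_0,Y)>13\delta_0$. Summing over shells of width $\delta_0$,
$$\mathbb P_{X_0}(\mathcal F)\le\sum_{j\ge13}\Big(17(j+1)\,e^{4(j+1)^2\delta_0^2-j^2/2}\Big)^p\le\sum_{j\ge13}e^{-pj^2/4}\le2e^{-42p}.$$
By the Borel–Cantelli lemma, almost surely only finitely many points compete with $X_0$. So the maximum exists, also under the equivalent law $\mathbb P_\theta$.

Let $\mu_i$ be the eigenvalues of $X_0^{-1}\Sigma_\theta$. By (12), $\sum_i(\mu_i-1)^2\le33\delta_0^2$, so
$$\mathbb E_{X_0}\Big(\frac{d\mathbb P_\theta}{d\mathbb P_{X_0}}\Big)^2=\prod_i\big(1-(\mu_i-1)^2\big)^{-N/2}\le e^{33p}.$$
The Cauchy–Schwarz inequality gives $\mathbb P_\theta(\mathcal F)\le\sqrt2e^{-9p/2}<0.1$. Outside $\mathcal F$ we have $\mathsf D(\Sigma_{\hat\theta},\Sigma_\theta)\le14\delta_0$. The last inequality in (12), applied in both directions, gives $80\delta_0$-closeness. ∎

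### F. Proof of Lemma 3

By Pinsker's inequality, the two laws of the full data set are within total variation $\sqrt{1/8}<0.36$. The events $\{\mathcal R_{\theta_i}(\hat L)<g\}$ are disjoint. Their probabilities under the respective laws thus sum to less than $1.36$, which proves the first claim.

Let $m=1$ and $L\in\mathcal S$, and put $f_i=|W_L|^2\Phi_{\theta_i}/S_{\theta_i}$. By (3) and (4), $\int f_i=e^{\mathcal R_{\theta_i}(L)}$ and $\int\log f_i=0$. In particular, $\log(f_1/f_0)=\ell-\int\ell$. Jensen's inequality gives
$$\max_i\mathcal R_{\theta_i}(L)\ge\log\int\frac{f_0+f_1}2\ge\int\log\frac{f_0+f_1}{2\sqrt{f_0f_1}},$$
which is (9). ∎

### G. Proofs of Theorem 1 and Proposition 3

*Theorem 1(i).* Put $x_j=\gamma^2/|z-\lambda_j|^2$. By (7), $1/\det G_\theta\le\prod_{j=1}^n(1+x_j)$ on the unit circle. For $a,b\ge0$,
$$(1+\eta a)(1+\eta b)\le1+\eta\big[(1+a)(1+b)-1\big].$$
Applying this repeatedly to the eigenvalues of $G_\theta^{-1}-I$ gives
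$$e^{u_\theta}\le1+\eta\Big[\prod_{j=1}^n(1+x_j)-1\Big]\le\prod_{j=1}^n(1+\eta^{1/n}x_j).\tag{15}$$
The last step compares monomials, using $\eta\le\eta^{i/n}$ for $i\le n$. By (10),
$$\int u_\theta\le2n\gamma\,\eta^{1/(2n)}\qquad\text{for every }\theta .$$
Combine this with (6), Lemma 2 and Proposition 2, where $\delta=80\sqrt{p/N}$ and $\eta=6\delta$.

*Theorem 1(ii).* Let $a(z)=\det(zI-A)$. By observability, $v\mapsto a(z)H(zI-A)^{-1}v$ is a bijection from $\mathbb R^n$ onto the real polynomials of degree below $n$. Let $v$ and $v'$ be the preimages of $(z-1)^{n-1}$ and $1$. Put $\theta^\circ=(0,1)$ if $k=n$, and $\theta^\circ=(vv^\top,0)$ otherwise. For $\alpha>0$, define
$$\theta_0=\theta^\circ+\alpha(I,1),\qquad \theta_1=\theta_0+(h^{2k}v'v'^\top,0),\qquad h=\frac{k}{eT}N^{-1/(4k)}\le\frac1{6e}.$$

Let $\nu,\nu'$ be independent standard Gaussian white noises. Under $\theta_i$, the output is
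$$\frac{(z-1)^k}{a(z)}\Big(\nu+i\,h^k(z-1)^{-k}\nu'\Big),\qquad i\in\{0,1\},$$
plus the responses to $x(0)$ and to the noise of covariance $\alpha(I,1)$. These additional terms are independent of $\nu,\nu'$ and have the same law for both $i$. The prefactor is causal. So the KL divergence is at most that of the bracket on $[0,T]$.

On $[0,T]$, the filter $(z-1)^{-k}$ is a Toeplitz matrix $\mathcal B$ with nondecreasing coefficients $c_t=\binom{t-1}{k-1}$, $k\le t\le T$. Since $(T+1-t)c_t\le\sum_jc_j=\binom Tk$,
$$\|\mathcal B\|_F^2=\sum_t(T+1-t)c_t^2\le\binom Tk^2\le\Big(\frac{eT}k\Big)^{2k}.$$
By (11), the divergence is at most $\frac14(ehT/k)^{4k}=1/(4N)$.

As $\alpha\downarrow0$, $\log(\Phi_{\theta_1}/\Phi_{\theta_0})$ increases to
$$\ell=\log\big(1+h^{2k}/|z-1|^{2k}\big).$$
By (10), $\int\ell\le kh\le k$. The convergence therefore holds in $L^1$, and (9) converges as well. On the arc $|\arg z|\le h/e$, of normalized length $h/(e\pi)$, we have $\ell\ge2k$. Since $\log\cosh(k/2)\ge0.12k$, the limit of (9) is at least
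$$\frac{0.12\,kh}{e\pi}>\frac{k^2}{200T}N^{-1/(4k)}.$$
Take $\alpha$ small enough and apply Lemma 3. ∎

*Proposition 3.* Here $H(zI-A)^{-1}\mathbf e_j=h^j(z-1)^{-j}$. Under the two hypotheses, the output is $\omega+i\,h^n(z-1)^{-n}\nu'$, $i\in\{0,1\}$, plus independent terms with a common law. The preceding KL bound therefore applies with $k=n$.

With $x=h^2/|z-1|^2$,
$$\ell=\log\Big(1+\frac{x^n}{1+x+\dots+x^n}\Big)\le\log(1+x),$$
so $\int\ell\le h\le1/(6e)$. On $|\arg z|\le h/2$ we have $x\ge4$. Hence $\ell\ge\log(7/4)$ and $\ell-\int\ell\ge0.49$ there. Thus (9) is at least
$$\frac h{2\pi}\log\cosh(0.245)>\frac n{600T}N^{-1/(4n)},$$
and Lemma 3 applies. ∎

### H. Proof of Theorem 2: upper bound

In this section and the next, constants depend only on $(A,H)$. By (6), Lemma 2 and Proposition 2, it suffices to prove, uniformly in $\theta$, that
$$\int u_\theta\le C\gamma\eta^{1/(2d)}\quad(d\ge1),\qquad \int u_\theta^2\le C\gamma\eta^2\quad(d=0).\tag{16}$$
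Write $F=A_{L_\theta}$, $S=S_\theta$ and $\bar H=S^{-1/2}H$.

*Step 1: A subspace with controlled response.* Let $M=I-PH^\top S^{-1}H$. Then $F=AM$, $HM=RS^{-1}H$ and $\det M=\det R/\det S\ne0$. If $\lambda$ attains $d_0$, the subspace $\mathcal T_\lambda=M^{-1}\ker(A-\lambda I)$ has codimension $d_0$ in $\mathbb C^n$.

For $x'\in\mathcal T_\lambda$ we have $Fx'=\lambda Mx'$. By (2),
$$z\bar H(zI-F)^{-1}x'=\bar Hx'+\lambda\bar H(zI-F)^{-1}Mx'=\Big(I+\frac\lambda{z-\lambda}S^{-1/2}W_{L_\theta}RS^{-1/2}\Big)\bar Hx'.$$
On the unit circle, $W_{L_\theta}RW_{L_\theta}^*\preceq S$ by (3). Also $R\preceq S$. Hence
$$\|\bar H(zI-F)^{-1}x'\|\le\Big(1+\frac{|\lambda|}{|z-\lambda|}\Big)\|\bar Hx'\|,\qquad |z|=1.\tag{17}$$

*Step 2: Localization.* Where $z$ is at distance at least $\gamma$ from every $\lambda_j$, (15) gives $u_\theta\le C\eta\sum_jx_j$ with all $x_j\le1$. On this set $u_\theta\le C\eta$. By (10) and $x_j\le2\log(1+x_j)$, its integral there is at most $C\eta\gamma$.

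Let $\sigma=c_1\gamma$, where $0<c_1\le1/27$ is fixed in Step 4. The rest of the circle is covered by at most $C$ arcs $\mathcal I=\{z:|z|=1,\ |z-z_0|\le\sigma\}$ with $|z_0|=1$. Fix one of them.

Choose a circle $\Gamma$ centered at $z_0$, with radius in $[2\sigma,3\sigma]$, at distance at least $\sigma/(2n+2)$ from every $\lambda_j$. Since $1-r\ge\gamma/9\ge3\sigma$, it lies in $|w|\ge r$. Proposition 1 gives $\|\Theta^{-1}\|\le|\det\Theta|^{-1}\le C$ on $\Gamma$ and at infinity. By (2), each column of $\Theta^{-1}(w)-\Theta^{-1}(\infty)$ has the form
$$f(w)=\bar H(wI-F)^{-1}x,\qquad \max_\Gamma\|f\|\le C .$$

*Step 3: Reduction to $d_0$ poles.* Let $\Pi$ be the spectral projector of $F$ for the eigenvalues inside $\Gamma$. The vectors $F^j\Pi x$, $0\le j\le d_0$, are dependent modulo $\mathcal T_\lambda$. So there is a nonzero polynomial $\psi$ of degree at most $d_0$ with $x':=\psi(F)\Pi x\in\mathcal T_\lambda$. Normalize it by $\max_\Gamma|\psi|=1$.

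For $z\in\mathcal I$, the residue theorem gives
$$\bar Hx'=\frac1{2\pi\mathrm i}\oint_\Gamma\psi f\,dw,\qquad \psi(z)f(z)=\bar H(zI-F)^{-1}x'+\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\psi(w)f(w)}{w-z}\,dw .$$
The first integral has norm at most $C\sigma$, and the second at most $C$. By (17),
$$|\psi(z)|\,\|f(z)\|\le C\big(1+\sigma/|z-\lambda|\big).$$
A point of $\Gamma$ where $|\psi|=1$ is within $4\sigma$ of $z$. Comparing the values of $\psi$ at these two points, factor by factor, yields
$$\|f(z)\|\le C\Big(1+\frac\sigma{|z-\lambda|}\Big)\prod_{\zeta}\Big(1+\frac{4\sigma}{|z-\zeta|}\Big),\tag{18}$$
where $\zeta$ runs over the roots of $\psi$ with multiplicity.

*Step 4: Counting the factors.* If $A$ is exceptional, (18) has at most $d_0+1=d$ factors.

Otherwise, recall that the set of minimizers $\lambda$ is closed under conjugation. So it either contains two distinct points or consists of one real point off the unit circle. Hence there is $c_2>0$ such that every $z_0$ is at distance at least $2c_2$ from some minimizer. Use that minimizer, and take $c_1\le c_2/8$, so that $\sigma\le c_2$. The first factor in (18) is then at most $2$, and at most $d_0=d$ factors remain.

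In both cases there is a set $\mathcal Z$ of at most $md$ points such that, on $\mathcal I$,
$$\|\Theta^{-1}(z)\|^2\le C\Big(1+\sum_{\zeta\in\mathcal Z}\frac{\sigma^{2d}}{|z-\zeta|^{2d}}\Big).$$
Now $u_\theta\le m\log(1+\eta\|\Theta^{-1}\|^2)$. If $d\ge1$, (10) bounds its integral over $\mathcal I$ by $C\sigma\eta+C\sigma\eta^{1/(2d)}$. If $d=0$, then $\mathcal Z$ is empty and $u_\theta\le C\eta$ on $\mathcal I$. Summing over the arcs and adding the contribution from Step 2 proves (16). ∎

### I. Proof of Theorem 2: lower bound

Let $d\ge1$. Let $s$ be the minimizing eigenvalue if $A$ is exceptional, and $s=1$ otherwise. We construct a degenerate noise model whose filter has a Jordan block of size $d$ at $s$, and then perturb it.

*Step 1: Choosing noiseless outputs.* Put $k=n-d$. Every eigenspace of $A$ has dimension at most $k$, except that in the exceptional case the eigenspace of $s$ has dimension $k+1$. By observability, $H$ is injective on each eigenspace, so $\operatorname{rank}H\ge n-d_0\ge k$.

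For a generic real $k\times m$ matrix $D$, the matrix $H_1=DH$ has rank $k$ and has maximal rank on each eigenspace. Indeed, each of these finitely many conditions fails only on a proper algebraic subset. Hence $\ker H_1$ contains at most one eigendirection of $A$, and its eigenvalue is $s$. Empty matrices are allowed when $k=0$.

*Step 2: Assigning a Jordan block.* Take coordinates in which $H_1=[I\ \ 0]$, and partition $A$ accordingly. The unobservable eigenvectors of $(A_{22},A_{12})$ correspond to the eigenvectors of $A$ in $\ker H_1$. Its Kalman decomposition thus reads
$$A_{22}=\begin{bmatrix}A_o&0\\A_{uo}&A_u\end{bmatrix},\qquad A_{12}=[H_o\ \ 0],$$
where $(A_o,H_o)$ is observable and $A_u$ is either absent or a single Jordan block at $s$.

Heymann's lemma [21], in dual form, says that an observable pair becomes observable from one combination of its outputs after a suitable output injection. Single-output pole placement then gives $K_o$ such that $A_o-K_oH_o$ is similar to a single Jordan block at $s$.

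If both blocks are present, let $x_o$ be an eigenvector of $A_o-K_oH_o$. Since $H_ox_o\ne0$, we can choose $K_u$ with $(A_{uo}-K_uH_o)x_o\notin\operatorname{range}(A_u-sI)$. Let $K$ stack $K_o$ and $K_u$. In all cases, $A_{22}-KA_{12}$ has only the eigenvalue $s$, with a one-dimensional eigenspace. It is therefore similar to a Jordan block of size $d$.

Let $B=[I\ \ K^\top]^\top$, expressed back in the original coordinates, so that $H_1B=I$. Put
$$L_0=ABD,\qquad F=A_{L_0}=A(I-BH_1).$$
The matrices $F$ and $(I-BH_1)A$ have the same Jordan blocks at nonzero eigenvalues. So $F$ has one block of size $d$ at $s$, and its other eigenvalues are zero.

*Step 3: Indistinguishable covariances.* Let $R_0$ be the orthogonal projector onto $\ker D$. Then $FB=0$ and $L_0R_0=0$. Also $S_0:=HBB^\top H^\top+R_0\succ0$, because $DHB=I$. For $0\le q\le1$ and $\alpha>0$, let
$$\theta(q)=(BB^\top+qI,\ R_0)+\alpha(I,I).$$

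As in Appendix G, it suffices to bound the KL divergence when $\alpha=0$ and $x(0)=0$. Write $\xi=B\nu+\sqrt q\,\nu'$ with independent standard Gaussian white noises. The causally invertible filter $W_{L_0}$ maps the output to $\omega(0)$ at time $0$, and to
$$HB\nu(t-1)+\omega(t)+\sqrt q\sum_{j=0}^{t-1}HF^{t-1-j}\nu'(j)$$
at times $1\le t\le T$. The first two terms form a white noise of covariance $S_0$, and $\|F^t\|\le C(1+t)^{d-1}$. By (11), the divergence of $\theta(q)$ from $\theta(0)$ is at most $Cq^2T^{4d}$. It is at most $1/(4N)$ for
$$q=c_3T^{-2d}N^{-1/2},\tag{19}$$
with $c_3\in(0,1]$ small enough.

*Step 4: No gain suits both.* The matrix $S_\theta$ is monotone in $\theta$, so $S(q)=\lim_{\alpha\downarrow0}S_{\theta(q)}$ exists and is nondecreasing in $q$. Put $\Psi=H(zI-F)^{-1}$. By (4) with $L=L_0$ and monotone convergence,
$$\log\det S(q)=\int\log\det(S_0+q\Psi\Psi^*).$$
In particular, $S(0)\succ0$.

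Since $(F,H)$ is observable, $\Psi$ has a pole of order exactly $d$ at $s$. It has no other pole on the circle. For $Y\succeq0$,
$$\log(1+\operatorname{tr}Y)\le\log\det(I+Y)\le m\log(1+\operatorname{tr}Y).$$
Hence $\log\det S(q)-\log\det S(0)$ lies between two positive multiples of $q^{1/(2d)}$. The upper bound follows from (10), and the lower bound from the arc $|z-s|\le cq^{1/(2d)}$. Because $S(0)\preceq S(q)\preceq S(1)$, the same is true of the trace increment:
$$c_4q^{1/(2d)}\le\phi(q):=\operatorname{tr}S(q)-\operatorname{tr}S(0)\le C_4q^{1/(2d)},\qquad 0\le q\le1 .$$

Fix $\beta\in(0,1)$ with $c_5:=c_4\beta^{1/(2d)}-C_4\beta>0$. By linearity in $\theta$, every gain satisfies
$$(1-\beta)J_{\theta(0)}(L)+\beta J_{\theta(q)}(L)=J_{\theta(\beta q)}(L)\ge\operatorname{tr}S_{\theta(\beta q)} .$$
Consequently,
$$\max\{\mathcal R_{\theta(0)}(L),\mathcal R_{\theta(q)}(L)\}\ge\log\frac{\operatorname{tr}S_{\theta(\beta q)}}{(1-\beta)\operatorname{tr}S_{\theta(0)}+\beta\operatorname{tr}S_{\theta(q)}} .$$
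The right side does not depend on $L$. As $\alpha\downarrow0$, it tends to
$$\log\Big(1+\frac{\phi(\beta q)-\beta\phi(q)}{\operatorname{tr}S(0)+\beta\phi(q)}\Big)\ge\log\Big(1+\frac{c_5q^{1/(2d)}}{\operatorname{tr}S(1)}\Big)\ge c\,q^{1/(2d)} .$$
Choose $q$ as in (19), and then choose $\alpha>0$ small enough. Both covariance pairs are positive definite, and Lemma 3 gives $\mathcal E(T,N)\ge c\,T^{-1}N^{-1/(4d)}$. ∎
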